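# SHORT PROOFS OF CONVERGENCE AND GRADIENT CAPTURE FOR DISPLACEMENT-AWARE ZO-MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Displacement-Aware Subspace ZO-Muon (DAZM) is a zeroth-order optimizer that takes orthogonalized momentum steps in a changing low-rank subspace. Its convergence theorem was originally derived from seven lemmas. We prove it from one descent inequality and one scalar recursion. We divide the momentum by its total weight and track only the amount by which its error exceeds the noise level. This quantity starts at zero and obeys a recursion with no noise term, so there is no initial error to estimate and nothing to unroll. The resulting bound is stronger: one term disappears and another loses a factor $\sqrt r$, where $r$ is the subspace rank. With at most $3r^2/4$ perturbations per step, a second proof needs neither descent nor momentum. We also prove the gradient-capture theorem for DAZM by evaluating one inner product.

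## 1 INTRODUCTION

Muon moves a matrix parameter along an approximate polar factor of its momentum (Jordan et al., 2024). Zeroth-order (ZO) variants estimate the gradient from function values in a low-rank subspace (Lang et al., 2026). DAZM, introduced by Anonymous (2026), refreshes this subspace while keeping the leading singular directions of the recent parameter displacement. We call that paper *the source*.

The source proves two theorems about DAZM. Its main convergence result, Theorem 1, bounds the average nuclear norm of the projected gradient. Its Theorem 2 bounds from below the share of the gradient that a refreshed subspace captures. We reprove both under the source's hypotheses, using none of its lemmas. The contributions are as follows:

- We prove the convergence theorem for every step size, momentum coefficient and number of perturbations, with a smaller explicit bound (Theorem 1, proved in Appendix A.1).
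- We prove the capture theorem with a single test matrix (Theorem 2, proved in Appendix A.2).
- We show that, with at most $3r^2/4$ perturbations, the source's estimator hypothesis alone implies the convergence bound (Proposition 1, proved in Appendix A.3).

## 2 RELATED WORK

**Normalized momentum methods.** The plan of combining a descent inequality with a bound on the momentum error is that of Cutkosky & Mehta (2020), and our first proof keeps it. Kovalev (2025) treats general norms. Shulgin et al. (2025) and Kim & Oh (2026) treat inexact polar factors. Our descent inequality is the standard one from this literature. Summing an error recursion without unrolling it is also known, for example from the Lyapunov analysis of Li & Tan (2026).

**Momentum in subspaces.** Dividing momentum by its total weight is the bias correction of Kingma & Ba (2015). The closest use is by Yang et al. (2026), who analyze a projected Muon method through its bias-corrected momentum. They assume unbiased gradients and exact polar factors, and they reset the momentum at each refresh. DAZM carries its momentum across refreshes, and we take the transport map and mismatch term from the source. Our addition is to combine bias correction with truncation at the noise level, which removes both the initial error and the noise from the recursion.

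**Approximate singular subspaces.** Bounds involving squared sines of principal angles are classical for Ritz values (Argentati et al., 2006). Lazzarino et al. (2024) study singular values extracted from approximate subspaces. Our test matrix normalizes a basis so that its leading block is a multiple of the identity, a device used by Halko et al. (2011).

## 3 PRELIMINARIES

### 3.1 NORM DUALITY

Write $\langle \mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^\top\mathbf Y)$. For a compact SVD $\mathbf X=\mathbf A\mathbf\Lambda\mathbf B^\top$, let $\operatorname{Polar}(\mathbf X)=\mathbf A\mathbf B^\top$, with $\operatorname{Polar}(\mathbf 0)=\mathbf 0$. A *contraction* is a matrix of operator norm at most one. We use the standard duality

$$
\|\mathbf X\|_*=\max_{\|\mathbf D\|_{\rm op}\le1}\langle\mathbf X,\mathbf D\rangle=\langle\mathbf X,\operatorname{Polar}(\mathbf X)\rangle. \tag{1}
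$$

It implies that multiplying by contractions does not increase the nuclear norm. With Cauchy–Schwarz, it gives $\|\mathbf X\|_*\le\sqrt r\|\mathbf X\|_F$ for $r\times r$ matrices.

### 3.2 SUBSPACE ZO-MUON

The objective is $\mathcal F(\mathbf W)=\mathbb E_\xi\mathcal F(\mathbf W;\xi)$ on $\mathbb R^{m\times n}$, and $\mathbf W_0$ is fixed. At step $t$, the basis $\mathbf U_t\in\mathbb R^{m\times r}$ has orthonormal columns and $\mathbf V_t\in\mathbb R^{r\times n}$ has orthonormal rows. The full and projected gradients are

$$
\mathbf H_t=\nabla\mathcal F(\mathbf W_t),\qquad \mathbf G_t=\mathbf U_t^\top\mathbf H_t\mathbf V_t^\top .
$$

DAZM draws a mini-batch $\mathcal B_t$ of size $B$ and fresh independent standard Gaussian matrices $\mathbf\Sigma_{t,1},\dots,\mathbf\Sigma_{t,N}\in\mathbb R^{r\times r}$. With smoothing radius $\mu>0$, it forms

$$
\widehat{\mathbf G}_t=\frac1N\sum_{i=1}^N\frac{\mathcal F(\mathbf W_t+\mu\mathbf U_t\mathbf\Sigma_{t,i}\mathbf V_t;\mathcal B_t)-\mathcal F(\mathbf W_t;\mathcal B_t)}{\mu}\,\mathbf\Sigma_{t,i}. \tag{2}
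$$

Starting from $\mathbf M_0=\widehat{\mathbf G}_0$, the updates are

$$
\mathbf M_t=\beta\,\mathcal T_t(\mathbf M_{t-1})+\widehat{\mathbf G}_t,\qquad
\mathbf W_{t+1}=\mathbf W_t-\eta\,\mathbf U_t\mathbf O_t\mathbf V_t. \tag{3}
$$

The transport $\mathcal T_t(\mathbf X)=\mathbf U_t^\top\mathbf U_{t-1}\mathbf X\mathbf V_{t-1}\mathbf V_t^\top$ is linear and does not increase the nuclear norm. The matrix $\mathbf O_t$ is the Newton–Schulz approximation of $\operatorname{Polar}(\mathbf M_t)$. The source measures the effect of refreshes by

$$
\mathbf R_t=\mathbf G_t-\mathcal T_t(\mathbf G_{t-1})-\mathbf U_t^\top(\mathbf H_t-\mathbf H_{t-1})\mathbf V_t^\top,\qquad
\Gamma_{1,T}=\frac1T\sum_{t=1}^{T-1}\mathbb E\|\mathbf R_t\|_F. \tag{4}
$$

### 3.3 SUBSPACE REFRESH

At a refresh, DAZM retains the leading $p\le r$ left and right singular vectors of the displacement since the previous refresh. We collect them in $\mathbf U_e\in\mathbb R^{m\times p}$ and $\mathbf R_e\in\mathbb R^{n\times p}$. They become the first $p$ columns of the new $\mathbf U$ and $\mathbf V^\top$, and the other columns are random.

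For matrices $\mathbf P,\mathbf A$ with $p$ orthonormal columns each, the sine of the largest principal angle between their ranges is

$$
s(\mathbf P,\mathbf A)=\|(\mathbf I-\mathbf A\mathbf A^\top)\mathbf P\|_{\rm op}.
$$

## 4 METHODS

### 4.1 FROM MOMENTUM ERROR TO EXCESS ERROR

All positive multiples of $\mathbf M_t$ have the same polar factor, so we may choose which one to compare with $\mathbf G_t$. The source chooses $(1-\beta)\mathbf M_t$. Its weights sum to $1-\beta^{t+1}$, and the missing weight produces an error proportional to the initial gradient.

We choose the multiple whose weights sum to one. Averaging errors of size at most $\delta$ gives an error of size at most $\delta$. Any excess over $\delta$ therefore comes from movement of the gradient, and this excess is the only quantity we track.

### 4.2 A TEST MATRIX FOR GRADIENT CAPTURE

By (1), a lower bound on a nuclear norm requires just one contraction. We build one in the retained subspace whose first $p$ diagonal entries, in the singular bases of the gradient, equal $1-\varepsilon^2$. Its other diagonal entries are at least $-\varepsilon^2$. Weighting these entries by the singular values gives the capture bound.

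### 4.3 CONVERGENCE ANALYSIS

**Assumption 1 (Smoothness).** For all $\mathbf W,\mathbf W'$, we have $\|\nabla\mathcal F(\mathbf W)-\nabla\mathcal F(\mathbf W')\|_*\le L\|\mathbf W-\mathbf W'\|_{\rm op}$.

**Assumption 2 (Initial gap).** $\mathcal F(\mathbf W_0)-\inf\mathcal F\le H$.

**Assumption 3 (Estimator error).** For all $t$, we have $\mathbb E\|\widehat{\mathbf G}_t-\mathbf G_t\|_F^2\le\Theta$.

Assumption 1 follows by Jensen's inequality from the source's sample-wise smoothness and unbiasedness. Assumption 2 is its initial-gap assumption. Assumption 3 is its condition (33), where

$$
\Theta=\frac{L^2\mu^2}{2N}\,d(d+2)(d+4)+\frac{2\sigma^2}{B},\qquad d=r^2, \tag{5}
$$

and $\sigma^2$ bounds the variance of the sample gradients. Our proofs allow any value of $\Theta$. The source lists this condition as a hypothesis in the full statement of its theorem (its Appendix D.1), though not in the main-text version. Appendix B.2 below shows that it cannot be omitted.

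**Theorem 1 (Convergence of DAZM).** *Let Assumptions 1–3 hold, and suppose $\|\mathbf O_t-\operatorname{Polar}(\mathbf M_t)\|_{\rm op}\le\varepsilon_q$ for all $t$, where $\varepsilon_q<1$ is a constant. For all $\eta>0$, $\beta\in[0,1)$ and $T\ge1$,*

$$
\frac{1-\varepsilon_q}{T}\sum_{t=0}^{T-1}\mathbb E\|\mathbf G_t\|_*
\le\frac H{\eta T}+\frac{L\eta}2(1+\varepsilon_q)^2+2\sqrt{r\Theta}
+\frac{2\beta}{1-\beta}\Big(L\eta(1+\varepsilon_q)+\sqrt r\,\Gamma_{1,T}\Big). \tag{6}
$$

*For $\eta=\sqrt{H/(LT)}/(1+\varepsilon_q)$ and $\beta=1-T^{-1/4}$, the right side is at most*

$$
\tfrac32(1+\varepsilon_q)\sqrt{LH}\,T^{-1/2}+2\sqrt{LH}\,T^{-1/4}+2\sqrt{r\Theta}+2\sqrt r\,T^{1/4}\Gamma_{1,T}. \tag{7}
$$

**Remark 1 (Comparison with the original bound).** The source's explicit bound (135) is obtained from (6) by multiplying $L\eta(1+\varepsilon_q)$ in the last bracket by $\sqrt r$ and adding $2\beta\sqrt{2rLH}/(T(1-\beta))$ to the right side. Thus (6) implies that bound with its constants, and (7) implies the source's rate (21).

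**Remark 2 (Comparison with earlier proofs).** The source compares the polar factors of $\mathbf G_t$ and $\mathbf M_t$, introduces a second, noiseless momentum, and unrolls two recursions. It also needs a lemma bounding the initial gradient. All of these steps are absent here.

The shorter arguments of Cutkosky & Mehta (2020) and Shulgin et al. (2025) unroll one recursion and then estimate the initial error, noise and drift separately. Adapted to (3), they would still need the initial-gradient lemma. Here only the drift is summed. Their unrolling does yield cancellation of unbiased noise, which Assumption 3 does not supply and the source's theorem does not claim.

**Theorem 2 (Gradient capture).** *Let $\mathbf H\ne\mathbf 0$ be the gradient at a refresh, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and leading $p$ left and right singular bases $\mathbf A,\mathbf B$. Suppose*

$$
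\varepsilon:=\max\{s(\mathbf U_e,\mathbf A),\,s(\mathbf R_e,\mathbf B)\}<1.
$$

*Then the refreshed bases satisfy*

$$
\frac{\|\mathbf U^\top\mathbf H\mathbf V^\top\|_*}{\|\mathbf H\|_*}\ \ge\ \frac{\sum_{j\le p}\sigma_j}{\|\mathbf H\|_*}-\varepsilon^2. \tag{8}
$$

**Remark 3 (Comparison with the original capture proof).** Inequality (8) is the source's (23). The original proof chains four nuclear-norm estimates: a reverse triangle inequality, a lower product bound, an upper product bound and a compression bound. Ours applies (1) once. The same test matrix gives a sharp bound involving only $\sigma_1,\dots,\sigma_{2p}$ (Appendix B.1).

**Proposition 1 (Few perturbations).** *If $N\le3r^2/4$, then Assumption 3 alone gives $\mathbb E\|\mathbf G_t\|_*\le2\sqrt{r\Theta}$ for every $t$. In particular, (6) holds.*

**Remark 4 (Strength of the estimator condition).** The source's hyperparameter grids for DAZM have $r\ge128$, so $3r^2/4\ge12{,}288$. Under its budget of 30,000 queries, every run of at least three steps has $N$ below this threshold. In that regime the convergence bound is a consequence of the estimator hypothesis, whatever the update rule. Our proof of Theorem 1 covers every $N$ and does not use Proposition 1.

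## 5 CONCLUSION

The convergence theorem for DAZM follows from a descent inequality and one recursion for the excess momentum error. The capture theorem follows from one test matrix. Both arguments also strengthen the original bounds. As in the source, the convergence bound concerns the projected gradient, is conditional on the estimator hypothesis, and contains terms that need not vanish as $T$ grows.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## REFERENCES

Anonymous. Displacement-aware subspace adaptation for Muon-style zeroth-order fine-tuning. Under review at ICLR 2027, 2026.

M. E. Argentati, A. V. Knyazev, C. C. Paige, and I. Panayotov. Bounds on changes in Ritz values for a perturbed invariant subspace of a Hermitian matrix. arXiv:math/0610498, 2006.

Ashok Cutkosky and Harsh Mehta. Momentum improves normalized SGD. arXiv:2002.03305, 2020.

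Nathan Halko, Per-Gunnar Martinsson, and Joel A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

Keller Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

Gyu Yeol Kim and Min-hwan Oh. Convergence of Muon with Newton–Schulz. arXiv:2601.19156, 2026.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

Dmitry Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

David Kozak, Stephen Becker, Alireza Doostan, and Luis Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. arXiv:2003.02684, 2020.

Yicheng Lang et al. Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155, 2026.

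Lorenzo Lazzarino, Hussam Al Daas, and Yuji Nakatsukasa. Matrix perturbation analysis of methods for extracting singular values from approximate singular subspaces. arXiv:2409.09187, 2024.

Ping Li and Vincent Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton-Schulz iterations. arXiv:2610.34158, 2026.

Egor Shulgin, Sultan AlRashed, Francesco Orabona, and Peter Richtárik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.

Sifan Yang et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.

# APPENDIX

## A CONVERGENCE AND CAPTURE THEOREMS

### A.1 CONVERGENCE OF DAZM

**Proof of Theorem 1.** Put $\ell=\eta(1+\varepsilon_q)$ and $\delta=\sqrt{r\Theta}$. Then $\|\mathbf W_{t+1}-\mathbf W_t\|_{\rm op}\le\ell$ and $\mathbb E\|\mathbf G_t-\widehat{\mathbf G}_t\|_*\le\delta$, so all expectations below are finite. Define

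$$
w_t=1+\beta+\dots+\beta^t,\qquad
\mathbf Z_t=\mathbf G_t-\mathbf M_t/w_t,\qquad
x_t=\max\{\mathbb E\|\mathbf Z_t\|_*-\delta,\ 0\}.
$$

*Descent.* By (1), $(1-\varepsilon_q)\|\mathbf M_t/w_t\|_*\le\langle\mathbf M_t/w_t,\mathbf O_t\rangle$. Replacing $\mathbf M_t/w_t$ by $\mathbf G_t$ changes the two sides by at most $(1-\varepsilon_q)\|\mathbf Z_t\|_*$ and $(1+\varepsilon_q)\|\mathbf Z_t\|_*$, respectively. Hence

$$
(1-\varepsilon_q)\|\mathbf G_t\|_*-2\|\mathbf Z_t\|_*
\le\langle\mathbf G_t,\mathbf O_t\rangle
\le\frac{\mathcal F(\mathbf W_t)-\mathcal F(\mathbf W_{t+1})}{\eta}+\frac{L\ell^2}{2\eta}. \tag{9}
$$

The second inequality holds because, by Assumption 1, the derivative of $u\mapsto\mathcal F(\mathbf W_t+u(\mathbf W_{t+1}-\mathbf W_t))$ on $[0,1]$ is at most $-\eta\langle\mathbf G_t,\mathbf O_t\rangle+uL\ell^2$.

*Excess error.* For $t\ge1$, let $b_t=\beta w_{t-1}/w_t=1-1/w_t$, which lies in $[0,\beta]$. By (3),

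$$
\mathbf Z_t=b_t\big[\mathcal T_t(\mathbf Z_{t-1})+\mathbf G_t-\mathcal T_t(\mathbf G_{t-1})\big]+(1-b_t)(\mathbf G_t-\widehat{\mathbf G}_t).
$$

By (4) and Assumption 1,

$$
\mathbb E\|\mathbf G_t-\mathcal T_t(\mathbf G_{t-1})\|_*\le d_t:=L\ell+\sqrt r\,\mathbb E\|\mathbf R_t\|_F.
$$

Therefore $\mathbb E\|\mathbf Z_t\|_*\le b_t(\delta+x_{t-1}+d_t)+(1-b_t)\delta$. Together with $\mathbf Z_0=\mathbf G_0-\widehat{\mathbf G}_0$, this gives

$$
x_0=0,\qquad x_t\le\beta(x_{t-1}+d_t). \tag{10}
$$

Summing (10) yields

$$
(1-\beta)\sum_{t=0}^{T-1}x_t\le\beta\sum_{t=1}^{T-1}d_t\le\beta T\big(L\ell+\sqrt r\,\Gamma_{1,T}\big).
$$

Now take expectations in (9), use $\mathbb E\|\mathbf Z_t\|_*\le\delta+x_t$, and average over $t$. The function values telescope to at most $H$, and (6) follows. The stated schedule has $L\ell=\sqrt{LH/T}$ and $\beta/(1-\beta)\le T^{1/4}$, which gives (7). ∎

### A.2 GRADIENT CAPTURE

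**Proof of Theorem 2.** Write the SVD as $\mathbf H=\sum_j\sigma_j\mathbf a_j\mathbf b_j^\top$ and put $c=\sqrt{1-\varepsilon^2}$. By Pythagoras, $\|\mathbf A^\top\mathbf U_e\mathbf z\|\ge c\|\mathbf z\|$ for all $\mathbf z\in\mathbb R^p$, and likewise for $\mathbf B^\top\mathbf R_e$. So

$$
\mathbf X=c\,\mathbf U_e(\mathbf A^\top\mathbf U_e)^{-1},\qquad
\mathbf Y=c\,\mathbf R_e(\mathbf B^\top\mathbf R_e)^{-1}
$$

are contractions, with ranges inside those of $\mathbf U$ and $\mathbf V^\top$.

For $j\le p$, both $\mathbf X^\top\mathbf a_j$ and $\mathbf Y^\top\mathbf b_j$ equal $c\,\mathbf e_j$, since $\mathbf A^\top\mathbf X=\mathbf B^\top\mathbf Y=c\mathbf I$. For $j>p$, we have $\mathbf A^\top\mathbf a_j=\mathbf 0$, so $\|\mathbf X^\top\mathbf a_j\|\le\|\mathbf U_e^\top\mathbf a_j\|\le\varepsilon$, and likewise $\|\mathbf Y^\top\mathbf b_j\|\le\varepsilon$. Applying (1) with $\mathbf D=\mathbf U^\top\mathbf X\mathbf Y^\top\mathbf V^\top$ gives

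$$
\|\mathbf U^\top\mathbf H\mathbf V^\top\|_*\ge\langle\mathbf H,\mathbf X\mathbf Y^\top\rangle
=\sum_j\sigma_j\langle\mathbf X^\top\mathbf a_j,\mathbf Y^\top\mathbf b_j\rangle
\ge(1-\varepsilon^2)\sum_{j\le p}\sigma_j-\varepsilon^2\sum_{j>p}\sigma_j. \tag{11}
$$

Dividing by $\|\mathbf H\|_*$ gives (8). ∎

### A.3 FEW PERTURBATIONS

**Proof of Proposition 1.** Let $\Pi$ be the orthogonal projector of $\mathbb R^{r\times r}$ onto the span of $\mathbf\Sigma_{t,1},\dots,\mathbf\Sigma_{t,N}$. It is independent of $\mathbf G_t$. By rotational invariance its mean is a multiple of the identity, and taking traces gives $\mathbb E\Pi=(N/r^2)\,\mathrm{Id}$. This identity is standard in random-subspace methods (e.g., Kozak et al., 2020). By (2), $\widehat{\mathbf G}_t$ lies in the range of $\Pi$, so

$$
\Theta\ge\mathbb E\|\mathbf G_t-\Pi\mathbf G_t\|_F^2
=\Big(1-\frac N{r^2}\Big)\mathbb E\|\mathbf G_t\|_F^2
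\ge\frac{(\mathbb E\|\mathbf G_t\|_*)^2}{4r}.\qquad∎
$$

## B SUPPLEMENTARY RESULTS

Appendix A does not depend on this section.

### B.1 A SHARP CAPTURE BOUND

Set $\sigma_j=0$ for $j>\min\{m,n\}$. Under the hypotheses of Theorem 2,

$$
\|\mathbf U^\top\mathbf H\mathbf V^\top\|_*\ge(1-\varepsilon^2)\sum_{j\le p}\sigma_j-\varepsilon^2\sum_{p<j\le2p}\sigma_j. \tag{12}
$$

**Proof.** For $j>p$, let $\omega_j=\|\mathbf X^\top\mathbf a_j\|\,\|\mathbf Y^\top\mathbf b_j\|\le\varepsilon^2$. We have

$$
\sum_{j>p}\|\mathbf X^\top\mathbf a_j\|^2\le\|(\mathbf I-\mathbf A\mathbf A^\top)\mathbf X\|_F^2\le p\varepsilon^2,
$$

and likewise for $\mathbf Y$. Cauchy–Schwarz gives $\sum_{j>p}\omega_j\le p\varepsilon^2$. Hence

$$
\sum_{j>p}\sigma_j\omega_j\le\varepsilon^2\sum_{p<j\le2p}(\sigma_j-\sigma_{2p})+p\varepsilon^2\sigma_{2p}=\varepsilon^2\sum_{p<j\le2p}\sigma_j.
$$

Use this in the last step of (11). ∎

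If $r=p$, $2p\le\min\{m,n\}$ and $\varepsilon^2\le1/2$, equality is attained for every $\mathbf H$. Give $\mathbf U_e$ the columns $c\,\mathbf a_j+\varepsilon\mathbf a_{p+j}$ and $\mathbf R_e$ the columns $c\,\mathbf b_j-\varepsilon\mathbf b_{p+j}$. Then $\mathbf U_e^\top\mathbf H\mathbf R_e$ is diagonal with nonnegative entries $c^2\sigma_j-\varepsilon^2\sigma_{p+j}$.

### B.2 NECESSITY OF THE ESTIMATOR CONDITION

Suppose $\Theta$ is defined by (5) but Assumption 3 is dropped. Then both (7) and the source's bound can fail.

Take $m=n=r=1$, bases fixed at $1$, and the deterministic loss $\mathcal F(y)=\frac12y^2+\frac12\max\{y,0\}^2$, started at $-1$. Then $L=2$, $H=\frac12$, $\sigma=\varepsilon_q=\Gamma_{1,T}=0$ and $\Theta=30\mu^2/N$. Fix $T$ and use the schedule of Theorem 1.

Let $g$ be a standard Gaussian. By Gaussian integration by parts, the mean of (2) at a point $y\le0$ is

$$
\mathbb E\mathcal F'(y+\mu g)=y+\mathbb E\max\{y+\mu g,0\}\ge2y+\mu/\sqrt{2\pi}.
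$$

Choose $\mu$ so that this is positive at all the points $-1-t\eta$ with $0\le t<T$. By the law of large numbers, we can then choose $N$ so large that $\Theta\le1/T$ and the estimate at each of these points is positive with probability at least $1-1/(2T)$.

With probability at least $\frac12$, every momentum is then positive and every step moves left, so $|\mathbf G_t|\ge1$ for all $t<T$. The average expected gradient norm is therefore at least $\frac12$, whereas both bounds are $O(T^{-1/4})$ with absolute constants.
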